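# A Short Convergence Proof for Distributed Zeroth-Order Policy Gradient from Human Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai et al. (2026) proposed a distributed zeroth-order policy gradient algorithm that learns from human comparisons of local trajectories. Their main theorem bounds the average squared gradient along its iterates. We prove this theorem, with the original step size and perturbation distance, from two elementary lemmas and one ascent inequality. The proof uses no $Q$-functions, concentration inequalities or fourth moments of sums. It also removes an exploration assumption and an exponential threshold on the number of evaluators. All constants are absolute except the one multiplying the truncation error, which is bounded in terms of the discount factor and the network diameter. An example shows that this dependence, which the original $\mathcal O(\cdot)$ does not display, is necessary.

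**Key words:** networked multi-agent reinforcement learning, preference feedback, zeroth-order optimization, stationary convergence.

## 1 Introduction

Preference-based reinforcement learning trains a policy from comparisons of trajectories (Christiano et al., 2017). For a single agent, Zhang & Ying (2024) converted such comparisons into a zeroth-order gradient estimate without fitting a reward model. For networked multi-agent reinforcement learning (NMARL), Qu et al. (2020) showed that an agent's influence decays exponentially with graph distance. Jing et al. (2022) used truncated local objectives in zeroth-order learning with observed rewards. Dai et al. (2026) combined preference feedback with truncation in space and time. Their Theorem 3, the convergence rate of the resulting algorithm, is our subject.

The only earlier argument we know for that theorem is the original one. Table 1 lists its main steps and what replaces them here.

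**Table 1.** Comparison of the two arguments.

| Step | Dai et al. (2026) | This paper |
|---|---|---|
| Truncation | Policy gradient theorem, an intermediate objective, visitation-weighted truncated $Q$-functions, two lemmas of Qu et al. | Count the policy factors that affect one reward |
| Preference error | Tail bound, good and bad events, first and fourth moments | Binomial variance |
| Sampling error | Rosenthal-type inequality | Variance of an average |
| Ascent | Separate cases for large and small gradients | One inequality |
| Positive visitation probabilities | Assumed | Not needed |
| Threshold on evaluators $M$ | Exponential in problem constants | $M\ge2$ |

One step of the original argument also needs repair. In the proof of its Theorem 2(ii), the estimate of $\mathrm{Var}^{(3)}_{i,t}$ applies the truncation bound to the full gradient of agent $i$'s truncated objective. That bound controls only the block belonging to agent $i$. The other blocks can be much larger, even at a stationary point of the global objective.

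Our contributions are as follows.

1. **A short proof.** We derive the stated rate for the stated parameters under fewer assumptions (Theorem 2). The whole proof is in Appendices 7.1–7.4 and uses no lemma from the cited papers.
2. **The implied constant.** Dai et al. do not say what their $\mathcal O(\cdot)$ may depend on. We obtain the constants $144$, $6\Lambda$ and $66$ for their three terms. Here $\Lambda\le1+\gamma^{-2D}$, with $\gamma$ the discount factor and $D$ the diameter. We do not obtain one absolute constant for all networks, because that reading of the theorem is false (Proposition 1).

The individual tools are known. Finite propagation speed is the idea behind the decay property of Qu et al. (2020), and differentiating one reward at a time is the likelihood-ratio method (Williams, 1992; Baxter & Bartlett, 2001). The Gaussian calculations follow Nesterov & Spokoiny (2017) and Berahas et al. (2022), and Dai et al. use the same smoothing-bias bound. The binomial variance term also appears in Chen et al. (2026), for a single agent and a modified inverse link. The ascent step is the usual one for biased stochastic gradients (Ajalloeian & Stich, 2020).

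Sections 2 and 3 recall the model and the algorithm. Section 4 states the convergence results, Section 5 gives the example, and Section 6 concludes. The proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $x_+=\max\{x,0\}$, and $\nabla_i$ is the gradient with respect to $\theta_i$. The point of $[\Delta,1-\Delta]$ nearest to $x$ is $\mathrm{trim}[x|\Delta]$.

## 2 NMARL problem

Agents $1,\dots,N$ are the vertices of an undirected graph. Write $\mathrm{dist}(i,j)$ for the graph distance and $D\le N-1$ for its largest finite value. Put $\mathcal N_i^\kappa=\{j:\mathrm{dist}(i,j)\le\kappa\}$ and $\mathcal N_i=\mathcal N_i^1$.

Agent $i$ has finite state and action spaces, a reward function $r_i(s_i,a_i)$, and a policy parameter $\theta_i\in\mathbb R^{d_i}$. The joint parameter $\theta$ has dimension $d=\sum_i d_i\ge N$, which Dai et al. call $d_{\rm tot}$. The initial state has law $\rho$. The transition kernel and the joint policy factorize:

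$$
\mathcal P(s'|s,a)=\prod_i\mathcal P_i(s_i'|s_{\mathcal N_i},a_i),\qquad
\pi_\theta(a|s)=\prod_i\pi_i(a_i|s_i,\theta_i).
$$

With $r_{j,h}=r_j(s_{j,h},a_{j,h})$ and $\gamma\in(0,1)$, the agents seek to maximize

$$
J(\theta)=\frac1N\sum_{j=1}^N\sum_{h=0}^\infty\gamma^h\,\mathbb E_\theta r_{j,h}.
$$

**Assumption 1.** Every reward satisfies $|r_i|\le R$.

We write $\bar R=R/(1-\gamma)$, so that $|J|\le\bar R$.

## 3 Distributed zeroth-order policy gradient algorithm

This section describes the method of Dai et al. (2026) without change.

### 3.1 The feedback mechanism

Fix integers $\kappa,H\ge1$. Agent $i$ sees the first $H$ steps of a trajectory $\tau$, restricted to $\mathcal N_i^\kappa$. The unobserved return of this portion is

$$
\hat r_i(\tau)=\frac1N\sum_{j\in\mathcal N_i^\kappa}\sum_{h=0}^{H-1}\gamma^h r_{j,h}.
$$

An evaluator prefers $\tau_1$ to $\tau_0$ with probability $\sigma(\hat r_i(\tau_1)-\hat r_i(\tau_0))$, where the link $\sigma$ is known. The argument of $\sigma$ lies in $[-Z,Z]$ with $Z=2\bar R(1-\gamma^H)$. Set $\Delta=\min\{\sigma(-Z),1-\sigma(Z)\}$.

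### 3.2 The update

Starting from any $\theta_0$, iteration $t$ has three steps.

**Step 1. Perturbation.** The agents draw independent standard Gaussian vectors $v_{i,t}\in\mathbb R^{d_i}$, which together form $v_t\in\mathbb R^d$.

**Step 2. Comparisons.** Independent trials $k=1,\dots,K$ produce trajectories $\tau_0^k\sim\pi_{\theta_t}$ and $\tau_1^k\sim\pi_{\theta_t+\mu v_t}$. For each pair, agent $i$ receives $M$ conditionally independent votes $o^k_{i,m}\in\{0,1\}$, where $1$ favors $\tau_1^k$. It computes

$$
\hat p_i^k=\mathrm{trim}\Big[\frac1M\sum_{m=1}^M o^k_{i,m}\,\Big|\,\Delta\Big].
$$

**Step 3. Ascent.** Agent $i$ sets

$$
\hat g_{i,t}=\frac1{K\mu}\sum_{k=1}^K\sigma^{-1}(\hat p_i^k)\,v_{i,t},\qquad
\theta_{i,t+1}=\theta_{i,t}+\alpha\hat g_{i,t}.
$$

We write $\hat g_t$ for the stacked estimate and $\mathbb E_t$ for expectation given the history before iteration $t$.

## 4 Convergence analysis

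### 4.1 Auxiliary definitions and results

Agent $i$'s truncated objective is $\widehat J_i(\theta)=\mathbb E_\theta\,\hat r_i(\tau)$. Besides Assumption 1, we use Assumptions 3, 5 and 6 of Dai et al., renumbered here.

**Assumption 2.** The link $\sigma:[-Z,Z]\to[0,1]$ is strictly increasing with $\sigma(0)=1/2$. Its inverse is defined and $L_\sigma$-Lipschitz on $[\Delta,1-\Delta]$.

**Assumption 3.** The score $\nabla_i\log\pi_i(a_i|s_i,\theta_i)$ always exists and has norm at most $B$.

**Assumption 4.** The gradients $\nabla J$ and $\nabla\widehat J_1,\dots,\nabla\widehat J_N$ are $L$-Lipschitz.

Define

$$
G=\frac{BR}{(1-\gamma)^2},\qquad
\delta=G\big((H+1)\gamma^H+2\gamma^{\kappa+1}\big),\qquad
\beta=\begin{cases}\delta,&\kappa\ge D,\\ G,&\kappa<D.\end{cases}
$$

**Lemma 1.** *Under Assumptions 1 and 3, the following hold for every $i$ and at every $\theta$:*

(i) $\|\nabla_i\widehat J_i-\nabla_iJ\|\le\delta$;

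(ii) $\|\nabla\widehat J_i\|^2\le2\|\nabla J\|^2+2N\beta^2$.

Part (i) is Theorem 1 of Dai et al. without its exploration assumption. Part (ii) is the full-gradient estimate missing from their argument. Both are proved in Appendix 7.1.

### 4.2 Gradient bias and gradient noise

Suppose that the perturbation distance satisfies

$$
L\mu^2\ge\max\Big\{\frac{\bar R}{\sqrt{KNd}},\ \frac{L_\sigma}{\sqrt{Md}}\Big\}.\tag{1}
$$

The smoothing, sampling and preference errors can then all be measured by the single quantity $\eta=L\mu\sqrt d$.

**Lemma 2.** *Under Assumptions 1–4 and condition (1),*

$$
\|\mathbb E_t\hat g_t-\nabla J(\theta_t)\|^2\le2N\delta^2+\tfrac92N\eta^2,\tag{2}
$$

$$
\mathbb E_t\|\hat g_t\|^2\le24d\big(\|\nabla J(\theta_t)\|^2+N\beta^2\big)+32d^2\eta^2.\tag{3}
$$

The proof is in Appendix 7.2.

### 4.3 $\epsilon$-stationary convergence

Let $\Psi_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2$.

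**Theorem 1.** *Suppose Assumptions 1–4 and condition (1) hold, and $0<\alpha\le1/(12Ld(d+2))$. Then for every $T\ge1$,*

$$
\Psi_T\le\frac{12\bar R}{\alpha T}+6N\delta^2+22N\eta^2+72L\alpha Nd\,\beta^2.\tag{4}
$$

This is proved in Appendix 7.3. Theorem 3 of Dai et al. asserts that $\Psi_T=\mathcal O(\mathcal E_1+\mathcal E_2+\mathcal E_3)$, where

$$
\mathcal E_1=\frac{LNRd(d+2)}{(1-\gamma)T},\qquad
\mathcal E_2=\frac{B^2R^2N\big((H+1)\gamma^H+2\gamma^{\kappa+1}\big)^2}{(1-\gamma)^4},
$$

$$
\mathcal E_3=\max\Big\{\frac{LR\sqrt{Nd}}{(1-\gamma)\sqrt K},\ LNdL_\sigma\sqrt{\frac{\log M}{M}}\Big\}.
$$

It follows by substituting their parameters into (4), as in Appendix 7.4.

**Theorem 2** (Theorem 3 of Dai et al., with explicit constants). *Suppose Assumptions 1–4 hold, $M\ge2$, and*

$$
\mu^2=\max\Big\{\frac{R}{(1-\gamma)L\sqrt{KNd}},\ \frac{3L_\sigma}{L}\sqrt{\frac{\log M}{M}}\Big\},\qquad
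\alpha=\frac1{12LNd(d+2)}.\tag{5}
$$

*Then for all $T,K,H,\kappa\ge1$,*

$$
\Psi_T\le144\,\mathcal E_1+6\Lambda\,\mathcal E_2+66\,\mathcal E_3,\qquad
\Lambda:=1+\frac{\beta^2}{N(d+2)\delta^2}\le1+\gamma^{-2D}.\tag{6}
$$

*Moreover, $\Lambda\le2$ whenever $\kappa\ge D$ or $Nd\gamma^{2\kappa+2}\ge1$.*

The last condition holds, for example, in the GridWorld experiment of Dai et al., where $N=4$, $d=500$, $\gamma=0.9$ and $\kappa=1$. Making each term of (6) at most $\epsilon/3$ recovers their complexity statement.

**Corollary 1.** *Fix a problem satisfying Assumptions 1–4 and use the parameters (5). Then $\Psi_T\le\epsilon$ is attained with $T=\mathcal O(\epsilon^{-1})$, $K=\mathcal O(\epsilon^{-2})$, $M=\mathcal O(\epsilon^{-2}\log\frac1\epsilon)$, and $H,\kappa$ of order $\log\frac1\epsilon$.*

**Remark 1.** Theorem 1 allows other parameter choices. Equality in (1) improves the preference term to $LNL_\sigma\sqrt{d/M}$. A step size proportional to $T^{-1/2}$ makes the first and last terms of (4) vanish at rate $T^{-1/2}$, with no factor exponential in $D$.

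## 5 An example on a chain network

We now show that $\Lambda$ cannot be replaced by an absolute constant. This section is not used in the convergence proof.

**Network.** Take the chain $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow N$ with $N\ge3$, $\kappa=N-2$ and $\gamma=1/2$.

**States and actions.** All local states and actions lie in $\{-1,1\}$, and $\rho$ is uniform. The transitions are $s_N'=a_N$ and $s_i'=s_{i+1}$ for $i<N$.

**Rewards.** Set $r_1=a_1$, $r_{N-1}=s_{N-1}$ and $r_N=-a_N/4$. All other rewards are zero.

**Policies and feedback.** Let $d_i=1$ and $\pi_i(a|s,\theta_i)=\frac12+\frac a4\sin\theta_i$. Start at $\theta_0=0$ and use the logistic link.

**Proposition 1.** *This problem satisfies every assumption of Dai et al. with $R=B=L=1$ and $L_\sigma=57$. With the parameters (5), $T=4^NN^2$, and all sufficiently large $H,K,M$,*

$$
\Psi_T\ge10^{-7}\,\frac{4^N}{N^{11}}\,(\mathcal E_1+\mathcal E_2+\mathcal E_3).
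$$

The proof is in Appendix 7.5. Agent $N$ affects two rewards, and the effects cancel in $J$. Agent $1$ sees only one of them, so the perturbation of $\theta_N$ keeps adding noise to its update. Since $\gamma^{-2D}=4^{N-1}$ here, the bound on $\Lambda$ in (6) is sharp on this family up to a polynomial factor in $N$.

## 6 Conclusions

The convergence rate of Dai et al. follows from a count of policy factors, two variance bounds and Gaussian integration by parts. The proof also exposes the noise that one agent's perturbation adds to another agent's update. At the original step size, this noise can force the implied constant to depend on the network. A smaller step size reduces its effect proportionally.

## 7 Appendix

### 7.1 Proof of Lemma 1

Fix an agent $j$ and a time $h$, and consider the agent–time pairs

$$
\mathcal C=\{(m,u):u\ge0,\ \mathrm{dist}(m,j)\le h-u\}.
$$

If $(m,u)\in\mathcal C$ and $u\ge1$, then $(m',u-1)\in\mathcal C$ for every $m'\in\mathcal N_m$. Hence the joint law of $(s_{m,u},a_{m,u})_{(m,u)\in\mathcal C}$ is a marginal of $\rho$ times the policy and transition factors indexed by $\mathcal C$. These variables determine $r_{j,h}$.

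For any agent $l$, exactly $(h+1-\mathrm{dist}(l,j))_+$ of the factors are copies of $\pi_l$, and no other factor involves $\theta_l$. Since $\|\nabla_l\pi_l\|\le B\pi_l$, the product rule gives

$$
\|\nabla_l\,\mathbb E_\theta r_{j,h}\|\le BR\,\big(h+1-\mathrm{dist}(l,j)\big)_+.
$$

This bound is uniform in $\theta$, so $J$ may be differentiated term by term. Using $\sum_{u\ge0}(u+1)\gamma^u=(1-\gamma)^{-2}$ and $H+u+1\le(H+1)(u+1)$, we obtain

$$
\sum_{h\ge0}\gamma^h\|\nabla_l\mathbb E_\theta r_{j,h}\|\le G\gamma^{\mathrm{dist}(l,j)},\qquad
\sum_{h\ge H}\gamma^h\|\nabla_l\mathbb E_\theta r_{j,h}\|\le G(H+1)\gamma^H,\tag{7}
$$

where $\gamma^\infty=0$.

(i) Each agent $j$ contributes to $J-\widehat J_i$ with weight $1/N$. It contributes its whole series if $\mathrm{dist}(i,j)\ge\kappa+1$, and its tail $h\ge H$ otherwise. Apply (7) with $l=i$.

(ii) If $\kappa<D$, it suffices that (7) gives $\|\nabla_l\widehat J_i\|\le G=\beta$ for every $l$. If $\kappa\ge D$, then $\mathcal N_i^\kappa$ is the connected component of $i$. For $l$ outside it, $\nabla_l\widehat J_i=0$ by (7). For $l$ inside it, $\widehat J_i=\widehat J_l$, so (i) gives $\|\nabla_l\widehat J_i\|\le\|\nabla_lJ\|+\beta$. Square and sum over $l$. ∎

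### 7.2 Proof of Lemma 2

Condition on the history and drop the index $t$. Put $z_i^k=\hat r_i(\tau_1^k)-\hat r_i(\tau_0^k)$. Then $\hat g_i=(\phi_i+x_i+y_i)v_i$, where

$$
\phi_i=\frac{\widehat J_i(\theta+\mu v)-\widehat J_i(\theta)}{\mu},\qquad
x_i=\frac1{K\mu}\sum_kz_i^k-\phi_i,\qquad
y_i=\frac1{K\mu}\sum_k\big(\sigma^{-1}(\hat p_i^k)-z_i^k\big).
$$

Given $v$, the variables $z_i^1,\dots,z_i^K$ are independent, have mean $\mu\phi_i$, and satisfy $|z_i^k|\le2\bar R$. By (1),

$$
\mathbb E[x_i|v]=0,\qquad \mathbb E[x_i^2|v]\le\frac{4\bar R^2}{K\mu^2}\le4N\eta^2.\tag{8}
$$

Given also the trajectories, the average vote has mean $\sigma(z_i^k)$ and variance at most $1/(4M)$. This mean lies in $[\Delta,1-\Delta]$, so trimming cannot increase the distance to it. Assumption 2, convexity of the square and (1) give

$$
\mathbb E[y_i^2|v]\le\frac{L_\sigma^2}{4M\mu^2}\le\frac{\eta^2}4.\tag{9}
$$

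*Bias.* Gaussian integration by parts gives $\mathbb E[\phi_iv_i]=\mathbb E\,\nabla_i\widehat J_i(\theta+\mu v)$. This vector is within $L\mu\,\mathbb E\|v\|\le\eta$ of $\nabla_i\widehat J_i(\theta)$. By (8), $\mathbb E[x_iv_i]=0$. For every unit vector $e$, the Cauchy–Schwarz inequality and (9) give $\mathbb E[y_i\langle e,v_i\rangle]\le\eta/2$, so $\|\mathbb E[y_iv_i]\|\le\eta/2$. With Lemma 1(i),

$$
\|\mathbb E\hat g_i-\nabla_iJ(\theta)\|\le\delta+\tfrac32\eta.
$$

Squaring and summing over $i$ proves (2).

*Second moment.* By Assumption 4,

$$
\hat g_i=\big(\langle\nabla\widehat J_i(\theta),v\rangle+w_i+x_i+y_i\big)v_i,\qquad |w_i|\le\tfrac12L\mu\|v\|^2.\tag{10}
$$

For $b\in\mathbb R^d$ and a scalar coordinate $v^{(c)}$ of $v$, we have $\mathbb E[\langle b,v\rangle^2(v^{(c)})^2]=\|b\|^2+2(b^{(c)})^2\le3\|b\|^2$. Also $\mathbb E\|v\|^6=d(d+2)(d+4)\le15d^3$. Bound the square of the four-term sum in (10) by four times the sum of squares, and use (8) and (9):

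$$
\mathbb E\|\hat g\|^2\le12\sum_id_i\|\nabla\widehat J_i(\theta)\|^2+15d^2\eta^2+(16N+1)d\eta^2.
$$

Lemma 1(ii) and $16N+1\le17d$ give (3). ∎

### 7.3 Proof of Theorem 1

Write $\nabla J=\nabla J(\theta_t)$. Smoothness of $J$ and the inequality $2\langle a,b\rangle\ge\|a\|^2-\|b-a\|^2$ give

$$
\frac2\alpha\,\mathbb E_t[J(\theta_{t+1})-J(\theta_t)]
\ge\|\nabla J\|^2-\|\mathbb E_t\hat g_t-\nabla J\|^2-L\alpha\,\mathbb E_t\|\hat g_t\|^2.
$$

The step size satisfies $24dL\alpha\le\frac23$ and $32d^2L\alpha\le\frac83$. By Lemma 2, the right side is therefore at least

$$
\tfrac13\|\nabla J\|^2-2N\delta^2-\big(\tfrac92+\tfrac83\big)N\eta^2-24L\alpha Nd\,\beta^2.
$$

Take expectations and average over $t<T$. The left side telescopes to at most $4\bar R/(\alpha T)$. Multiplying by $3$ gives (4). ∎

### 7.4 Proof of Theorem 2

Since $3\sqrt{\log M}\ge1$, the parameters (5) satisfy the hypotheses of Theorem 1. They give

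$$
\frac{12\bar R}{\alpha T}=144\,\mathcal E_1,\qquad N\delta^2=\mathcal E_2,\qquad N\eta^2\le3\,\mathcal E_3,\qquad
72L\alpha Nd\beta^2=6(\Lambda-1)\,\mathcal E_2.
$$

If $\kappa\ge D$, then $\beta/\delta=1$. Otherwise $\beta/\delta\le\gamma^{-\kappa-1}\le\gamma^{-D}$. Both bounds on $\Lambda$ follow. ∎

### 7.5 Proof of Proposition 1

Every action of agent $i$ has mean $\frac12\sin\theta_i$. The state $s_{N-1,h}$ has mean zero for $h\le1$ and equals $a_{N,h-2}$ for $h\ge2$. The expected discounted returns of agents $1$, $N-1$ and $N$ are therefore $\sin\theta_1$, $\frac14\sin\theta_N$ and $-\frac14\sin\theta_N$.

The set $\mathcal N_1^\kappa$ omits only agent $N$, and $\mathcal N_N^\kappa$ omits only agent $1$. Thus $J=\frac1N\sin\theta_1$, and as $H\to\infty$,

$$
\widehat J_1\to\frac1N\Big(\sin\theta_1+\frac14\sin\theta_N\Big),\qquad \widehat J_N\to0,\tag{11}
$$

with uniform convergence of the gradients.

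*The assumptions.* Rewards and scores are bounded by $1$. Each of $J$ and $\widehat J_i$ has the form $(c\sin\theta_1+c'\sin\theta_N)/N$ with $|c|,|c'|\le1$, so $L=1$ is valid. Since $Z\le4$, the inverse link has derivative at most $2+e^4+e^{-4}<57$ on $[\Delta,1-\Delta]$.

Of the two remaining assumptions of Dai et al., their Assumption 2 describes the information exchanged in Step 2. Their Assumption 4 asks for discounted visitation probabilities bounded below uniformly in $\theta$. It holds because $\rho$ is uniform and every $\pi_i\ge1/4$.

*The limiting iteration.* Fix $N$ and $T$, and let $H,K,M\to\infty$, using the same perturbations $v_t$ throughout. Then $\mu,\eta\to0$. By (8)–(10), the terms $w_i,x_i,y_i$ tend to zero in mean square. By (11) and induction on $t$, the pair $(\theta_{1,t},\theta_{N,t})$ converges in probability to $(\vartheta_t,0)$, where $\vartheta_0=0$ and

$$
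\vartheta_{t+1}=\vartheta_t+\frac\alpha N\Big(v_{1,t}^2\cos\vartheta_t+\frac14v_{1,t}v_{N,t}\Big).
$$

Since $\|\nabla J\|^2=N^{-2}\cos^2\theta_1$ is bounded and continuous,

$$
\Psi_T\to\frac1{N^2T}\sum_{t<T}\mathbb E\cos^2\vartheta_t.
$$

*The lower bound.* A Gaussian variable $X$ of any mean satisfies $\mathbb E\cos^2X=\frac12(1+\mathbb E\cos2X)\ge\frac12(1-e^{-2\,\mathrm{var}X})$. Given $\vartheta_t$ and $v_{1,t}$, the variable $\vartheta_{t+1}$ is Gaussian with variance $\alpha^2v_{1,t}^2/(16N^2)$. Averaging over $v_{1,t}$ gives

$$
\mathbb E\cos^2\vartheta_{t+1}\ge\frac12\Big[1-\Big(1+\frac{\alpha^2}{4N^2}\Big)^{-1/2}\Big]\ge\frac{\alpha^2}{32N^2},
$$

because $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$. The same bound holds for $\cos^2\vartheta_0=1$. Since $\alpha=1/(12N^2(N+2))\ge1/(20N^3)$, the limit of $\Psi_T$ is at least $N^{-10}/12800$.

On the other hand, $T=4^NN^2$ gives $\mathcal E_1\le4N4^{-N}$, while $\mathcal E_2\to256N4^{-N}$ and $\mathcal E_3\to0$. The claim follows because $12800\cdot260<10^7$. ∎
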